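\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,bbm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\env}{\bar{\rho}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\val}{val}

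\begin{document}

\title[Safe Approximation of DRO with Log-Concave Envelopes]{Safe Approximation in Randomized Polynomial Time for Multivariate Distributional Robustness with Log-Concave Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributionally robust optimization (DRO) with indicator functions on a convex body in $\R^n$. The ambiguity sets combine convex moment constraints with a log-concave upper bound, or envelope, on the density. Existing safe approximations for indicator functions discretize the domain. We obtain guarantees in every dimension without a grid.

For bounds on the mean and an upper bound on the second moment matrix, we give a randomized oracle algorithm that bounds the worst-case probability of a union of convex sets from above. Up to an additive tolerance, the bound does not exceed the true value for an envelope enlarged by a factor $1+\varepsilon$. The running time is polynomial in $n$, the number of sets, $1/\varepsilon$, and the logarithms of the numerical scales and the tolerance. No Slater condition is needed.

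We also prove that chance constraints over such ambiguity sets are nearly convex. If the constraint is concave in the uncertainty, its worst-case conditional value-at-risk approximation loses at most a factor $e$ in the risk level. For a risk level $\alpha=e^{-L}\le 1/10$, it enlarges the safety margin above the worst-case mean by at most the fraction $(3+\ln L)/(L-2)$. The first bound is sharp, and the second is sharp to leading order. As an application, if the envelope has inverse polynomial slack and $\alpha\le1/10$, the robust confidence box of least total width around the nominal mean can be approximated within a factor $6$ in randomized polynomial time.
\end{abstract}

\keywords{Distributionally Robust Optimization, Safe Approximation, Chance Constraints, Moment Problem with Bounded Density, Log-Concave Measures}
\subjclass[2020]{90C15, 90C17, 90C34, 68W20}

\maketitle

\section{Introduction}\label{sec:intro}

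Many quality and safety requirements prescribe how likely an uncertain vector is to fall into a set chosen by the decision maker. If the distribution of the vector $t\in\R^n$ is only known to lie in an ambiguity set $\Pcal$, such a requirement takes the form
\begin{equation}\label{eq:dro}
  1-\alpha\le\min_{\P\in\Pcal}\P\bigl(v(x,t)\le0\bigr),
\end{equation}
where $x\in\R^k$ is the decision and $\alpha\in(0,1)$ is the risk level. Two difficulties arise. The inner, or \emph{adversarial}, problem is infinite-dimensional. The outer problem is in general non-convex, because the decision enters through an indicator function. One therefore looks for a \emph{safe approximation} \cite{BEN}, that is, a tractable constraint that implies \eqref{eq:dro}, together with a bound on what it loses.

Ambiguity sets defined by moments alone typically have discrete worst cases, which are implausible in many physical applications. Dienstbier, Liers, R\"osel and Rolfes \cite{DLRR} exclude these by adding an \emph{envelope}, a pointwise upper bound $\env$ on the density. For $n=1$ and indicator functions of intervals, they derive a safe mixed-integer approximation on a grid. They bound its error linearly in the grid width, under a Slater-type condition on the moments. A safe approximation for multivariate boxes, with moment and confidence set information, is given in \cite{DLR}. It also discretizes the domain. Since the size of a grid is exponential in $n$, these works leave open whether moments and an envelope can be handled together in high dimension. We show that they can if the envelope is log-concave, as is the flat-topped Gaussian envelope proposed in \cite{DLRR}.

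\bigskip

Each kind of information is well understood on its own. Without an envelope, large classes of moment-based adversarial problems are solvable in polynomial time \cite{BP,DY,WKS}. For given mean and covariance, the worst-case value-at-risk of a linear function is convex in its coefficients \cite{EOO}. Moreover, Zymler, Kuhn and Rustem \cite{ZKR} prove that the approximation by the conditional value-at-risk (CVaR) \cite{RU,NS} is then exact for constraints that are concave in $t$. They also establish exactness for joint affine constraints when the scaling parameters of \cite{CSST} are optimized. Exactness reflects the adversary's freedom to concentrate mass in single points, which an envelope takes away.

At the other extreme, an envelope of total mass one leaves a single distribution. If it is log-concave, probabilities of convex sets can be estimated by random walks \cite{LV}. The inequalities of Gr\"unbaum \cite{Gr} and of Barlow and Marshall \cite{BM} then imply that the CVaR approximation loses at most a factor $e$ in the risk level.

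Neither theory covers the combination. The members of $\Pcal$ need not be log-concave or even unimodal. The mass of the envelope is typically exponential in $n$, so that samples from the normalized envelope can miss the relevant region entirely. The adversarial problem is a multivariate version of Markov's moment problem with bounded density \cite{KN}. For that problem a semidefinite hierarchy is available \cite{La}, but we are not aware of a guarantee that is polynomial in the dimension.

Our analysis follows one chain of estimates. Duality splits the adversarial problem into a moment part and an envelope part, linked by a single convex function. The sublevel sets of this function are convex, so the envelope remains log-concave on them. This is used twice. Inequalities for log-concave measures compare the worst-case risk measures, and random walks produce cutting planes for the dual problem. For a constraint that is concave in $t$, the chain reads
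\[
  \VaR_\alpha\ \le\ \CVaR_\alpha\ \le\ \text{computed bound}\ \le\ \CVaR_{\alpha/(1+\varepsilon)}+\zeta\ \le\ \VaR_{\alpha/(e(1+\varepsilon))}+\zeta,
\]
where $\varepsilon$ and $\zeta$ are tolerances and the two middle steps hold under the assumptions of Corollary~\ref{cor:outer}.

Section~\ref{sec:setting} defines the ambiguity sets and risk measures. Section~\ref{sec:safe} bounds the loss of the safe approximation and gives examples that limit possible improvements. Section~\ref{sec:algo} contains the algorithm and its consequences.

\bigskip
{\bf The main results} are as follows. All of them assume a log-concave envelope on a convex body.
\begin{itemize}
\item For bounds on the mean and an upper bound on the second moment matrix, worst-case expectations of piecewise concave quadratic functions can be approximately minimized in randomized oracle-polynomial time (Theorem~\ref{thm:algo}). This includes indicator functions of unions of convex sets. The moment constraints are not relaxed and no Slater condition is used. If the envelope has slack, worst-case probabilities are obtained with small relative error, even when they are exponentially small (Corollary~\ref{cor:inner}).
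\item For arbitrary convex moment constraints, the CVaR approximation loses at most the sharp factor $e$ in the risk level. This holds for one concave constraint and, with optimal scaling, for any number of joint affine constraints (Theorem~\ref{thm:risk}).
\item For one concave constraint, the approximation becomes exact as $\alpha\to0$, uniformly over all dimensions and all such ambiguity sets. The largest possible relative loss in the safety margin is $(1+o(1))\ln\ln(1/\alpha)/\ln(1/\alpha)$ (Theorem~\ref{thm:margin} and Example~\ref{ex:loglog}).
\item For the ambiguity sets of the first item, an envelope with slack and $\alpha\le1/10$, the robust box of least total width around the nominal mean can be approximated within a factor $6$ (Theorem~\ref{thm:norm} and Corollary~\ref{cor:box}).
\end{itemize}

\section{Problem Setting and Notation}\label{sec:setting}

We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$. Convex and concave functions are finite on $\R^n$, and hence bounded on compact sets. Integrals without a differential are taken with respect to Lebesgue measure.

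\subsection{Ambiguity sets with convex moments and a log-concave envelope}

Let $T\subset\R^n$ be a convex body. Let $\env\colon\R^n\to[0,\infty)$ be bounded, log-concave and zero outside $T$, and put $\env(A)=\int_A\env$. For an arbitrary family $\Phi$ of convex functions, we consider the set of probability measures
\begin{equation}\label{eq:ambiguity}
  \Pcal=\Pcal(\env)=\bigl\{\P\ \big|\ \P\text{ has a density }\rho_\P\le\env,\ \ \E_\P(\varphi)\le0\text{ for all }\varphi\in\Phi\bigr\}.
\end{equation}
We assume throughout that $\Pcal\neq\emptyset$, and we abbreviate
\[
  \Eb(u)=\max_{\P\in\Pcal}\E_\P(u),\qquad \Pb(A)=\Eb(\one_A).
\]
The maximum exists for every measurable $u$ that is bounded on $T$, since the admissible densities form a weakly compact subset of $L^2(T)$.

\begin{example}\label{ex:two}
Let $\mu\in\R^n$, $r\in\R^n_{\ge0}$ and $\Sigma\succeq0$. The constraints
\begin{equation}\label{eq:two}
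  |\E_\P(t_i)-\mu_i|\le r_i\quad(i=1,\dots,n),\qquad \E_\P\bigl((t-\mu)(t-\mu)^\top\bigr)\preceq\Sigma
\end{equation}
correspond to the convex functions $\pm(t_i-\mu_i)-r_i$ and $(t-\mu)^\top Y(t-\mu)-\langle\Sigma,Y\rangle$ with $Y\succeq0$. For $n=1$, they are exactly the moment constraints of \cite{DLRR}. A typical envelope is the pointwise maximum of Gaussian densities with a common covariance and a mean that ranges over a compact convex set, restricted to $T$. Its logarithm on $T$ is a constant minus a squared distance to that set, so it is log-concave.
\end{example}

We use two standard results of Pr\'ekopa \cite{Pr}. Marginals of log-concave functions are log-concave. Moreover, for Borel sets $A_0,A_1,A$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:PL}
  \lambda A_1+(1-\lambda)A_0\subseteq A\quad\Longrightarrow\quad\env(A_1)^\lambda\,\env(A_0)^{1-\lambda}\le\env(A).
\end{equation}

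\subsection{Worst-case risk measures}

For a continuous function $v$ of $t$, define
\begin{equation}\label{eq:risk}
  \VaR_\alpha(v)=\min\bigl\{z\mid\Pb(v>z)\le\alpha\bigr\},\qquad
  \CVaR_\alpha(v)=\min_{\tau\in\R}\Bigl\{\tau+\tfrac1\alpha\Eb\bigl((v-\tau)_+\bigr)\Bigr\}.
\end{equation}
The second minimum may be restricted to $\tau\in[\min_Tv,\max_Tv]$, so $\CVaR_\alpha(v)$ is continuous in $\alpha$. Markov's inequality gives $\VaR_\alpha(v)\le\CVaR_\alpha(v)$.

Constraint \eqref{eq:dro} is equivalent to $\VaR_\alpha(v(x,\cdot))\le0$. Therefore
\begin{equation}\label{eq:safe}
  \CVaR_\alpha\bigl(v(x,\cdot)\bigr)\le0
\end{equation}
is a safe approximation. It is convex in $x$ whenever $v$ is.

\section{Quality of the Convex Safe Approximation}\label{sec:safe}

The decision $x$ is fixed in this section and omitted from the notation. Section~\ref{sec:inner} compares the adversarial problem with its convex surrogate. Section~\ref{sec:outer} bounds the resulting loss in the outer problem.

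\subsection{Bounds for the adversarial problem}\label{sec:inner}

The first lemma separates the moment information from the envelope.

\begin{lemma}\label{lem:dual}
Let $u$ be measurable and bounded on $T$. Then
\begin{equation}\label{eq:dual}
  \Eb(u)=\inf\Bigl\{\beta+\int(u-\beta-\varphi)_+\,\env\ \Big|\ \beta\in\R,\ \varphi\in\cone\Phi\Bigr\}.
\end{equation}
If $u\ge0$, then also
\begin{equation}\label{eq:split}
  \Eb(u)=\inf\Bigl\{\Eb(Q)+\int(u-Q)_+\,\env\ \Big|\ Q\ge0\text{ convex}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The set $\{f\mid0\le f\le\env\}$ is convex and weakly compact in $L^2(T)$. The Lagrangian $\beta+\int(u-\beta-\varphi)f$ is affine and continuous in $f$ and in $(\beta,\varphi)$. Its infimum over $(\beta,\varphi)$ equals $\int uf$ if $f$ is the density of a member of $\Pcal$, and $-\infty$ otherwise. Its maximum over $f$ is the expression in \eqref{eq:dual}. Thus \eqref{eq:dual} follows from the minimax theorem \cite{Si}.

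In \eqref{eq:split}, the inequality ``$\le$'' follows from $u\le Q+(u-Q)_+$. For the converse, put $q=\beta+\varphi$ and $Q=q_+$. Since $u\ge0$, we have $(u-q)_+=q_-+(u-Q)_+$. Every $\P\in\Pcal$ satisfies $\E_\P(Q)=\E_\P(q)+\E_\P(q_-)\le\beta+\int q_-\env$. Hence the value of $Q$ in \eqref{eq:split} is at most the value of $(\beta,\varphi)$ in \eqref{eq:dual}.
\end{proof}

The next inequality is classical \cite{Gr,BM}. We include its short proof.

\begin{lemma}\label{lem:gr}
If $\pi$ is a probability measure on $T$ with a log-concave density and $v$ is concave, then $\pi(v\ge\E_\pi(v))\ge1/e$.
\end{lemma}

\begin{proof}
The function $S(s)=\pi(v\ge s)$ is log-concave by Pr\'ekopa's theorem. Since $\pi(S(v)\le y)\le y$ for $y\in[0,1]$, we have $\E_\pi(\ln S(v))\ge\int_0^1\ln y\,dy=-1$. Jensen's inequality gives $\ln S(\E_\pi(v))\ge-1$.
\end{proof}

Lemma~\ref{lem:gr} does not apply to a general member of $\Pcal$. We apply it instead to densities that arise from the optimality conditions of a finite-dimensional problem.

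\begin{theorem}\label{thm:risk}
Let $v_1,\dots,v_m$ be affine, or let $m=1$ and $v_1$ be concave. Put $A=\bigcup_j\{v_j\ge0\}$ and
\[
  W=\inf_{\lambda_1,\dots,\lambda_m>0}\Eb\Bigl(\max_j\,(1+\lambda_jv_j)_+\Bigr).
\]
Then $\Pb(A)\le W\le e\,\Pb(A)$.
\end{theorem}

\begin{proof}
The first inequality holds because the integrand dominates $\one_A$. For the second, fix a convex $Q\ge0$ and put $D=\Eb(Q)$. By \eqref{eq:split}, it suffices to prove
\begin{equation}\label{eq:goal}
  W\le e\Bigl(D+\int_A(1-Q)_+\,\env\Bigr).
\end{equation}
We may assume that no $v_j$ is a positive multiple of another, since deleting such a function changes neither $A$ nor $W$.

For $\varepsilon>0$, let $\chi$ be the primitive of $\chi'(s)=\min\{1,(1+s/\varepsilon)_+\}$ that vanishes for $s\le-\varepsilon$. It satisfies
\begin{equation}\label{eq:chi}
  s_+\le\chi(s)\le s\chi'(s)+\varepsilon/2.
\end{equation}
Put $u_\lambda=1+\max_j\lambda_jv_j$ and
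\[
  \Gamma(\lambda,h)=hD+\int\chi(u_\lambda-hQ)\,\env\qquad\text{for }(\lambda,h)\in(0,\infty)^{m+1}.
\]
Inserting $hQ$ into \eqref{eq:split} shows that $W\le\Gamma(\lambda,h)$. Since $\Gamma$ is continuous and nonnegative, the function
\[
  \Gamma(\lambda,h)+\varepsilon\sum_j(\lambda_j-\ln\lambda_j)+\varepsilon(h-\ln h)
\]
has a minimizer $(\lambda,h)$ in the open orthant.

The cells $R_j=\{t\mid\lambda_jv_j(t)\ge\lambda_iv_i(t)\text{ for all }i\}$ are convex, cover $\R^n$ and overlap only in null sets. By dominated convergence, $\Gamma$ is differentiable at the minimizer. With $g=\chi'(u_\lambda-hQ)\env$ and $g_j=g\one_{R_j}$, stationarity reads
\begin{equation}\label{eq:stat}
  \int v_jg_j=\varepsilon\Bigl(\frac1{\lambda_j}-1\Bigr),\qquad D-\int Qg=\varepsilon\Bigl(\frac1h-1\Bigr).
\end{equation}
From \eqref{eq:chi} and \eqref{eq:stat} we obtain
\begin{equation}\label{eq:Wg}
\begin{aligned}
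  W&\le\int g+\sum_j\lambda_j\int v_jg_j+h\Bigl(D-\int Qg\Bigr)+\frac\varepsilon2\env(T)\\
   &\le\int g+\varepsilon\bigl(m+1+\env(T)\bigr).
\end{aligned}
\end{equation}

Each $g_j$ is log-concave, being the product of $\env$, the indicator function of a convex set, and the positive part of the concave function $\min\{1,1+(1+\lambda_jv_j-hQ)/\varepsilon\}$. If $\int g_j\ge\sqrt\varepsilon$, then by \eqref{eq:stat} the mean of $v_j$ under the normalized density $g_j$ is at least $-\sqrt\varepsilon$. In this case Lemma~\ref{lem:gr} gives $\int g_j\le e\int_{A_\varepsilon}g_j$, where $A_\varepsilon=\bigcup_i\{v_i\ge-\sqrt\varepsilon\}$. We sum over $j$ and use $1\le Q+(1-Q)_+$, $g\le\env$ and $\int Qg\le D+\varepsilon$. This yields
\[
  \int g\le m\sqrt\varepsilon+e\int_{A_\varepsilon}g\le m\sqrt\varepsilon+e\Bigl(D+\varepsilon+\int_{A_\varepsilon}(1-Q)_+\,\env\Bigr).
\]
The sets $A_\varepsilon$ decrease to $A$ as $\varepsilon\downarrow0$. Together with \eqref{eq:Wg}, this proves \eqref{eq:goal}.
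\end{proof}

Up to a null set, the complement of a polytope is of the form $A$. Thus the theorem covers indicator functions of boxes, with a constant that depends neither on the dimension nor on the number of facets.

\subsection{The loss in the outer problem}\label{sec:outer}

We first express Theorem~\ref{thm:risk} in terms of the risk measures \eqref{eq:risk}.

\begin{coroll}\label{cor:e}
For concave $v$ and every $\alpha\in(0,1)$,
\[
  \VaR_\alpha(v)\le\CVaR_\alpha(v)\le\VaR_{\alpha/e}(v).
\]
Moreover, $\Pb(v\ge\Eb(v))\ge1/e$.
\end{coroll}

\begin{proof}
Let $z>\VaR_{\alpha/e}(v)$ and $\alpha'\in(\alpha,1)$. Then $\Pb(v\ge z)\le\alpha/e$, and Theorem~\ref{thm:risk} provides $\lambda>0$ with $\Eb((1+\lambda(v-z))_+)\le\alpha'$. The choice $\tau=z-1/\lambda$ in \eqref{eq:risk} gives $\CVaR_{\alpha'}(v)\le z$. Now let $\alpha'\downarrow\alpha$ and $z\downarrow\VaR_{\alpha/e}(v)$. The last claim follows from Theorem~\ref{thm:risk} with $v_1=v-\Eb(v)$, for which $W\ge1$.
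\end{proof}

Hence, if $v(x,t)$ is convex in $x$ and concave in $t$, the convex set \eqref{eq:safe} lies between the feasible sets of \eqref{eq:dro} at the risk levels $\alpha/e$ and $\alpha$.

A constant factor in the risk level could still be expensive. Under a variance bound alone, dividing a small $\alpha$ by $e$ multiplies the safety margin $\VaR_\alpha(v)-\Eb(v)$ of an affine $v$ by about $\sqrt e$. We show next that the actual loss in the margin tends to zero with $\alpha$. The tool is the following certificate for rare events.

\begin{lemma}\label{lem:cert}
If $A$ is a Borel set with $\Pb(A)<\alpha$, then there is a convex $Q\ge0$ with
\[
  \Eb(Q)\le\alpha\qquad\text{and}\qquad\env\bigl(A\cap\{Q<1\}\bigr)\le\alpha.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:split}, there is a convex $Q_0\ge0$ such that
\[
  \Eb(Q_0)+\int_0^1H(r)\,dr<\alpha,\qquad\text{where }H(r)=\env\bigl(A\cap\{Q_0<r\}\bigr).
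\]
The function $H$ is nondecreasing and left-continuous with $H(0)=0$. Let $r_1$ be the largest $r\in[0,1]$ with $H(r)\le\alpha$. Then $\Eb(Q_0)+(1-r_1)\alpha<\alpha$, that is, $\Eb(Q_0)<r_1\alpha$. In particular $r_1>0$, and $Q=Q_0/r_1$ has both properties.
\end{proof}

For such a $Q$, any $\tau\in\R$ and any $h\ge0$, the inequality $(v-\tau)_+\le hQ+(v-\tau-hQ)_+$ gives
\begin{equation}\label{eq:master}
  \CVaR_\alpha(v)\le\tau+h+\frac1\alpha\int(v-\tau-hQ)_+\,\env.
\end{equation}

\begin{theorem}\label{thm:margin}
Let $v$ be concave, $\alpha\le1/10$ and $L=\ln(1/\alpha)$. Then
\[
  \CVaR_\alpha(v)-\VaR_\alpha(v)\le\frac{3+\ln L}{L-2}\,\bigl(\VaR_\alpha(v)-\Eb(v)\bigr).
\]
\end{theorem}

\begin{proof}
We prove the inequality for all $\alpha\le1/9$, with $\VaR_\alpha(v)$ replaced by any $z$ such that $\Pb(v\ge z)<\alpha$. The theorem follows by applying this at levels $\alpha'\downarrow\alpha$ and letting $z\downarrow\VaR_\alpha(v)$.

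Take $Q$ from Lemma~\ref{lem:cert} for $A=\{v\ge z\}$, and define
\[
  F(r,s)=\env\bigl(\{Q<r,\ v\ge s\}\bigr).
\]
The set $\{(t,r,s)\mid Q(t)<r,\ v(t)\ge s\}$ is convex, so $F$ is log-concave on $\R^2$. We have $F(1,z)\le\alpha$. Put $\bar v=\Eb(v)$. By Corollary~\ref{cor:e}, some $\P\in\Pcal$ satisfies $\P(v\ge\bar v)\ge1/e$. Hence $z>\bar v$. Since $\P(Q\ge1/2)\le2\alpha$, we also have
\begin{equation}\label{eq:anchor}
  F(1/2,\bar v)\ge1/e-2\alpha\ge e^{-2}.
\end{equation}

The nonempty convex set $\{(r,s,y)\mid e^y<F(r,s)\}$ does not contain $(1,z,\ln\alpha)$. Therefore there is $(a,b,c)\ne0$ such that
\[
  c\,(y-\ln\alpha)\le a(r-1)-b(s-z)
\]
on this set. The set is stable under increasing $r$ and under decreasing $s$ or $y$, so $a,b,c\ge0$.

Suppose first that $c=0$. Then $F(r,s)=0$ whenever $a(r-1)<b(s-z)$, and \eqref{eq:anchor} forces $b>0$. Taking the union over all rational pairs $(r,s)$ of this kind, we see that $v\le z+(a/b)(Q-1)$ outside a set of $\env$-measure zero. Now \eqref{eq:master} with $h=a/b$ and $\tau=z-h$ gives $\CVaR_\alpha(v)\le z$, which suffices.

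Otherwise we normalize $c=1$ and obtain
\begin{equation}\label{eq:tangent}
  F(r,s)\le\alpha\,e^{a(r-1)-b(s-z)}\qquad\text{for all }r,s.
\end{equation}
Comparison with \eqref{eq:anchor} gives
\begin{equation}\label{eq:slope}
  b\,(z-\bar v)\ge L-2+a/2>0.
\end{equation}
We choose
\[
  h=\frac{a+1}b,\qquad\Delta=\frac{2+\ln(a+2)}b,\qquad\tau=z+\Delta-h,\qquad\omega=\frac1{a+1}.
\]
For $i=0,1,\dots$, the layer $\{i\omega\le Q<(i+1)\omega\}$ contributes to the integral in \eqref{eq:master} at most
\[
  \int_0^\infty F\bigl((i+1)\omega,\ \tau+hi\omega+s\bigr)\,ds
  \le\frac\alpha b\,e^{a\omega+1-b\Delta-i\omega}
  \le\frac\alpha b\cdot\frac{e^{-i\omega}}{a+2},
\]
by \eqref{eq:tangent}. Since $\sum_ie^{-i\omega}\le1+1/\omega=a+2$, the integral is at most $\alpha/b$. With \eqref{eq:slope}, we conclude that
\[
  \CVaR_\alpha(v)-z\le\Delta+\frac1b\le\frac{3+\ln(a+2)}{L-2+a/2}\,(z-\bar v).
\]
Finally, $\ln(a+2)\le\ln L+(a+2)/L-1\le\ln L+a/L$, because $L>2$. The last fraction is therefore at most $\max\{(3+\ln L)/(L-2),\,2/L\}=(3+\ln L)/(L-2)$.
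\end{proof}

A box with a prescribed center is a sublevel set of a seminorm, which is not concave. For seminorms, Lemma~\ref{lem:cert} combines with the argument behind Borell's lemma \cite{Bo} to give a constant factor. In contrast to Theorem~\ref{thm:risk}, no scaling parameters have to be optimized.

\begin{theorem}\label{thm:norm}
Let $v(t)=\|t-t_0\|$ for a seminorm $\|\cdot\|$ and a point $t_0\in\R^n$. For $\alpha\le1/10$ and $L=\ln(1/\alpha)$,
\[
  \CVaR_\alpha(v)\le\kappa(\alpha)\VaR_\alpha(v),\qquad\text{where }\ \kappa(\alpha)=1+\frac2{1-4\alpha}+\frac5{2L-1}<5.8.
\]
\end{theorem}

\begin{proof}
As in the previous proof, and by homogeneity, it suffices to show that $\alpha\le1/9$ and $\Pb(v\ge1)<\alpha$ imply $\CVaR_\alpha(v)\le\kappa(\alpha)$. Take $Q$ from Lemma~\ref{lem:cert} for $\{v\ge1\}$. Every $\P\in\Pcal$ gives the set $A_0=\{Q<4\alpha,\ v<1\}$ probability at least $3/4-\alpha$, so $\env(A_0)\ge e^{-1/2}$.

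Put $\omega=1-4\alpha$ and $S_y=\{Q<1+\omega y,\ v\ge1+2y\}$ for $y>0$. If $t\in S_y$ and $t'\in A_0$, then the point $t''=(t+yt')/(1+y)$ satisfies
\[
  Q(t'')<\frac{1+\omega y+4\alpha y}{1+y}=1,\qquad v(t'')\ge\frac{v(t)-yv(t')}{1+y}\ge1.
\]
By \eqref{eq:PL} with $\lambda=1/(1+y)$, we obtain $\env(S_y)\le\alpha\vartheta^y$, where $\vartheta=\alpha\sqrt e<1/5$.

Let $h=2/\omega$ and $s>0$. A point with $v-1-hQ>2s$ lies in $S_{i+s}$ for $i=\lfloor Q/\omega\rfloor$. Consequently,
\[
  \int(v-1-hQ)_+\,\env\le2\int_0^\infty\sum_{i\ge0}\alpha\vartheta^{i+s}\,ds=\frac{2\alpha}{(1-\vartheta)(L-1/2)}\le\frac{5\alpha}{2L-1}.
\]
The claim follows from \eqref{eq:master} with $\tau=1$.
\end{proof}

The section ends with two examples. The first concerns the factor $e$ and the role of log-concavity.

\begin{example}\label{ex:e}
Let $n=1$, $v(t)=t$ and $\Phi=\emptyset$, and let $\env$ be a probability density, so that $\Pcal$ is a singleton.

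If $\env$ is proportional to $e^{-t}$ on $[0,R]$ and $R\to\infty$, then $\VaR_\alpha(v)\to\ln(1/\alpha)$ and $\CVaR_\alpha(v)\to\ln(e/\alpha)$. Thus the factor $e$ in Corollary~\ref{cor:e} is optimal for every $\alpha$, and hence it is optimal in Theorem~\ref{thm:risk}.

Now let $\env$ be the mixture of the uniform densities on $[0,p^2]$ and $[0,1]$ with weights $1-p$ and $p$. Then $\VaR_p(v)\le p^2$, whereas $\CVaR_\alpha(v)\ge\Eb(v)\ge p/2$ for every $\alpha$. Letting $p\to0$ shows that Corollary~\ref{cor:e} and Theorem~\ref{thm:norm} fail with every constant if the envelope is only unimodal.
\end{example}

For the exponential distribution, the relative loss in the margin is $1/(L-1)$. For mean and covariance information without an envelope, it is zero \cite{ZKR}. The second example shows that the two kinds of information together can produce the additional factor $\ln L$ of Theorem~\ref{thm:margin}.

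\begin{example}\label{ex:loglog}
Let $\alpha=e^{-L}\le1/10$, $a>e^2$ and $b=a+L$. Consider
\[
  T=[-1,2]\times[0,3],\qquad\env(t)=2ab\,e^{at_1-bt_2}\ \text{ on }T,\qquad v(t)=t_2,
\]
with the single moment constraint $\E_\P((t_1)_+)\le\alpha$. The strip
\[
  S=\bigl\{1/2\le t_1\le3/2,\ \ 0\le bt_2-at_1-L-\ln a\le1\bigr\}\subset T
\]
has envelope mass $2\alpha(1-1/e)\ge\alpha$, and $t_1$ is uniformly distributed under $\env$ restricted to $S$. The set $\{t_1\le0\}$ has envelope mass $2(1-e^{-a})(1-e^{-3b})\ge1$. Placing mass $\alpha$ on $S$ and mass $1-\alpha$ on $\{t_1\le0\}$, each proportionally to $\env$, therefore defines a measure $\P\in\Pcal$. It shows that
\[
  \CVaR_\alpha(v)\ge\E_\P(t_2\mid S)\ge1+\frac{\ln a}b.
\]
On the other hand, put $z=1+2/b$ and $r=1+1/a$. Inserting $Q=(t_1)_+/r$ into \eqref{eq:split} gives
\[
  \Pb(v\ge z)\le\frac\alpha r+\frac1r\int_{\{t_2\ge z\}}(r-t_1)_+\,\env\le\frac1r\Bigl(\alpha+\frac{2e^{ar-bz}}a\Bigr)=\frac\alpha r\Bigl(1+\frac2{ea}\Bigr)\le\alpha.
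\]
Hence $\VaR_\alpha(v)\le1+2/b$. Since $\Eb(v)\ge0$, the constant in Theorem~\ref{thm:margin} cannot be smaller than $(\ln a-2)/(a+L+2)$. For $a=L/\ln L$ and $L\to\infty$, this equals $(1-o(1))\ln L/L$.
\end{example}

\section{A Randomized Polynomial-Time Algorithm}\label{sec:algo}

From now on, the moment constraints are those of \eqref{eq:two}. We consider the problem
\begin{equation}\label{eq:problem}
  \val(\env)=\min_{x\in C}\ \Bigl\{c^\top x+\max_{\P\in\Pcal(\env)}\E_\P\bigl(u(x,t)\bigr)\Bigr\},\qquad
  u(x,t)=\max_{1\le j\le m}\one_{K_j}(t)\,u_j(x,t)_+.
\end{equation}
Here $C\subset\R^k$ is a convex body, where $k=0$ is allowed, and $K_1,\dots,K_m\subseteq\R^n$ are closed convex sets. Each $u_j$ is a polynomial of degree at most two in $t$ whose coefficients are affine in $x$, and $u_j(x,\cdot)$ is concave for all $x\in C$. For $u_j\equiv1$, the function $u$ is the indicator function of $\bigcup_jK_j$.

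\subsection{Input model and tools}\label{sec:model}

The sets $T$, $C$ and $K_j$ are given by separation oracles, and $\env$ by an evaluation oracle. We are also given an integer $N\ge1$ with the following properties:
\begin{itemize}
\item $T$ and $C$ lie in balls of radius $2^N$ around the origin, and $C$ contains a ball of radius $2^{-N}$;
\item $2^{-N}\le\env\le2^N$ on $T$;
\item the entries of $c,\mu,r,\Sigma$ and the coefficients of the $u_j$ have absolute value at most $2^N$.
\end{itemize}
Running time counts oracle calls and arithmetic operations on real numbers. Given tolerances $\varepsilon,\zeta,\delta\in(0,1)$, \emph{polynomial time} means time polynomial in
\[
  n,\quad k,\quad m,\quad N,\quad1/\varepsilon,\quad\log(1/\zeta),\quad\log(1/\delta).
\]
The symbol $\poly$ denotes a fixed polynomial in these quantities, which may change from one occurrence to the next. We rely on three known results.

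\begin{enumerate}
\item[(F1)] \emph{Rounding} \cite[Sections 3.3 and 4.6]{GLS}. Let $B\subseteq T$ be a closed convex set with a separation oracle, and let $\nu\ge2^{-\poly}$. In polynomial time, the shallow-cut ellipsoid method either certifies that $\vol(B)\le\nu$ or finds a ball of radius $2^{-\poly}$ in $B$.
\item[(F2)] \emph{Sampling and integration} \cite{LV}. Given such a ball, one can sample in polynomial time from a distribution within total variation distance $2^{-\poly}$ of the one with density $\one_B\env/\env(B)$. One can also estimate $\env(B)$ with relative error $1/\poly$ and failure probability $2^{-\poly}$.
\item[(F3)] \emph{Polynomials under log-concave measures} \cite[Theorems 7 and 8]{CW}. There is an absolute constant $c_0$ such that every log-concave probability measure $\pi$ with a density and every nonzero polynomial $g$ of degree at most two satisfy, for $\ell\ge1$ and $\eta>0$,
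\[
  \|g\|_{L^\ell(\pi)}\le c_0\ell^2\|g\|_{L^1(\pi)},\qquad\pi\bigl(|g|\le\eta\|g\|_{L^1(\pi)}\bigr)\le c_0\sqrt\eta.
\]
\end{enumerate}

\subsection{Cutting planes from samples}

We apply the ellipsoid method to the dual \eqref{eq:dual}. Approximate oracles have been used in this way in combinatorial optimization \cite{CV}, and counting oracles for maximum entropy problems \cite{SV}. The difficulty here is that the dual variables may be exponentially large while the optimal value is exponentially small. A cutting plane with an inverse polynomial additive error is then of no use. We construct cutting planes whose entire sampling error is absorbed by enlarging the envelope.

Let $\Qcal$ be the space of polynomials of degree at most two on $\R^n$, and put $K_0=\R^n$. For $p=(p_0,\dots,p_m)\in\Qcal^{m+1}$, define the convex function
\[
  I(p)=\int\max_{0\le j\le m}\one_{K_j}\,(p_j)_+\ \env.
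\]

\begin{lemma}\label{lem:oracle}
Let $p_0,\dots,p_m\in\Qcal$ be concave, with coefficients bounded by $2^{\poly}$. In polynomial time, one can compute a linear functional $\Lambda$ on $\Qcal^{m+1}$ such that, with probability at least $1-\delta$,
\[
  \Lambda(p)\ge I(p)-\zeta\qquad\text{and}\qquad\Lambda(p')\le(1+\varepsilon)I(p')\quad\text{for all }p'\in\Qcal^{m+1}.
\]
\end{lemma}

\begin{proof}
The sets $B_j=T\cap K_j\cap\{p_j\ge0\}$ are convex and have separation oracles. Since $p_j\env\le2^{\poly}$ on $T$, we can choose $\nu=2^{-\poly}$ such that $\vol(B_j)\le\nu$ implies $\int_{B_j}p_j\env\le\zeta/(m+1)$. Apply (F1) to every $B_j$, and let $J$ be the set of indices for which a ball is found.

Overlaps are resolved as in the union estimator of \cite{KLM}. Assign each $t\in\bigcup_{j\in J}B_j$ to the smallest index that maximizes $p_j(t)$ among the $j\in J$ with $t\in B_j$. This defines disjoint sets $A_j\subseteq B_j$ with membership tests, and
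\begin{equation}\label{eq:cells}
  \sum_{j\in J}\int_{A_j}p_j\,\env\ge I(p)-\zeta.
\end{equation}
Put $\theta=\varepsilon/(5(m+1))$ and $w_j=\one_{A_j}+\theta$. Let $\pi_j$ be the probability measure with density $\one_{B_j}\env/\env(B_j)$. Using (F2), compute numbers $M_j$ with $\env(B_j)\le M_j\le(1+\theta)\env(B_j)$, and let $\hat\pi_j$ be the empirical measure of $s$ independent samples from $\pi_j$. At the cost of a failure probability $\delta/2$, we may assume that the estimates are correct and the samples are exact.

We claim that for $s=\poly$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:uniform}
  \bigl|\E_{\hat\pi_j}(w_jg)-\E_{\pi_j}(w_jg)\bigr|\le\theta\,\E_{\pi_j}(|g|)\qquad\text{for all }g\in\Qcal,\ j\in J.
\end{equation}
Let $d=\dim\Qcal$, and let $e_{j1},\dots,e_{jd}$ be an orthonormal basis of $\Qcal$ in $L^2(\pi_j)$. This basis is used only in the analysis. Let $Z_{ji}$ be the left-hand side of \eqref{eq:uniform} for $g=e_{ji}$. Since $w_j\le2$, the Marcinkiewicz--Zygmund inequality and (F3) give $(\E Z_{ji}^\ell)^{1/\ell}=O(\ell^{5/2}s^{-1/2})$ for $\ell\ge2$. Take $\ell=2+\ln(d(m+1)/\delta)$. By Markov's inequality and a union bound, $\max_{j,i}Z_{ji}=O(\ell^{5/2}s^{-1/2})$ with probability at least $1-\delta/2$. For arbitrary $g$, the left-hand side of \eqref{eq:uniform} is at most
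\[
  \sqrt d\,\max_iZ_{ji}\,\|g\|_{L^2(\pi_j)}\le4c_0\sqrt d\,\max_iZ_{ji}\,\E_{\pi_j}(|g|).
\]
Thus $s=O(d\ell^5/\theta^2)$ samples suffice.

Assume \eqref{eq:uniform}, and define $\Lambda(p')=\sum_{j\in J}M_j\,\E_{\hat\pi_j}(w_jp'_j)$. Since $p_j\ge0$ on $B_j$, the summand $\theta$ in $w_j$ compensates for the sampling error:
\[
  \E_{\hat\pi_j}(w_jp_j)\ge\E_{\pi_j}(w_jp_j)-\theta\,\E_{\pi_j}(p_j)=\E_{\pi_j}(\one_{A_j}p_j)\ge0.
\]
With \eqref{eq:cells}, this proves $\Lambda(p)\ge I(p)-\zeta$. For arbitrary $g\in\Qcal$, the identity $g+|g|=2g_+$ and \eqref{eq:uniform} give
\[
  \E_{\hat\pi_j}(w_jg)\le\E_{\pi_j}(\one_{A_j}g_+)+2\theta\,\E_{\pi_j}(g_+).
\]
The right-hand side is nonnegative, the sets $A_j$ are disjoint, and $A_j\subseteq B_j\subseteq K_j$. Therefore
\[
  \Lambda(p')\le(1+\theta)\bigl(1+2\theta(m+1)\bigr)I(p')\le(1+\varepsilon)I(p').\qedhere
\]
\end{proof}

We can now state the main algorithmic result. Beyond the input model, it only requires that the ambiguity set be nonempty.

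\begin{theorem}\label{thm:algo}
Consider Problem~\eqref{eq:problem} with the moment constraints \eqref{eq:two}, a log-concave envelope, $\Pcal(\env)\ne\emptyset$, and the input model of Section~\ref{sec:model}. A randomized algorithm computes in polynomial time a point $\hat x\in C$ and a number $\hat V$ such that, with probability at least $1-\delta$,
\[
  c^\top\hat x+\max_{\P\in\Pcal(\env)}\E_\P\bigl(u(\hat x,t)\bigr)\ \le\ \hat V\ \le\ \val\bigl((1+\varepsilon)\env\bigr)+\zeta.
\]
\end{theorem}

\begin{proof}
\emph{The dual problem.} The functions $\beta+\varphi$ in \eqref{eq:dual} are the convex quadratics
\[
  q(t)=y_0+y^\top(t-\mu)+(t-\mu)^\top Y(t-\mu),\qquad Y\succeq0.
\]
The smallest $\beta$ that represents a given $q$ is $\sigma(q)=y_0+\sum_{i=1}^nr_i|y_i|+\langle\Sigma,Y\rangle$. We identify $q$ with $(y_0,y,Y)$ and write $|||q|||$ for the Euclidean norm of this vector. For $\xi=(x,q)$, put
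\[
  p(\xi)=\bigl(-q,\ u_1(x,\cdot)-q,\ \dots,\ u_m(x,\cdot)-q\bigr),
\]
so that $I(p(\xi))=\int(u(x,\cdot)-q)_+\,\env$. Define the convex functions
\[
  G_\eta(\xi)=c^\top x+\sigma(q)+(1+\eta)I(p(\xi))\qquad\text{for }\eta\in\{0,\varepsilon\}.
\]
By Lemma~\ref{lem:dual}, the infimum of $G_\eta(x,q)$ over $q$ is the objective value of $x$ in \eqref{eq:problem} for the envelope $(1+\eta)\env$.

\emph{A bound on the dual variables.} Fix $\P_0\in\Pcal(\env)$. Since $\sigma(q)\ge\E_{\P_0}(q)$ and $u\ge0$,
\[
  G_\varepsilon(x,q)-c^\top x\ge\E_{\P_0}(q)+(1+\varepsilon)\E_{\P_0}(q_-)\ge\varepsilon\,\E_{\P_0}(|q|).
\]
Let $\pi$ be the uniform distribution on $[-2^N,2^N]^n$. Then $\P_0\le M\pi$ with $M=2^{N+n(N+1)}$. By (F3), for $q\ne0$ the event $|q|\le(2c_0M)^{-2}\|q\|_{L^1(\pi)}$ has $\P_0$-probability at most $1/2$. Expanding $q$ in Legendre polynomials and using (F3) again, we also have $\|q\|_{L^1(\pi)}\ge2^{-\poly}|||q|||$. Thus $\E_{\P_0}(|q|)\ge2^{-\poly}|||q|||$.

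Now $u\le2^{\poly}$ on $C\times T$. So there is an explicit $R=2^{\poly}\ge1$ such that, for every $x\in C$, each $q$ that minimizes $G_\varepsilon(x,\cdot)$ to within $1$ satisfies $|||q|||\le R$. Consequently,
\[
  \min_{\xi\in\Ycal}G_\varepsilon(\xi)=\val\bigl((1+\varepsilon)\env\bigr),\qquad\text{where }\Ycal=C\times\{q\mid Y\succeq0,\ |||q|||\le R\}.
\]
The convex body $\Ycal$ has a separation oracle and contains a ball of radius $2^{-\poly}$, and $|G_\varepsilon|\le2^{\poly}$ on it. Shrinking $\Ycal$ toward a minimizer by a factor $2^{-\poly}$ yields a set $\Ycal^\circ\subseteq\Ycal$ of volume at least $2^{-\poly}$ on which $G_\varepsilon\le\val((1+\varepsilon)\env)+\zeta$.

\emph{The ellipsoid method.} Start from a ball that contains $\Ycal$. If the current center $\xi$ is not in $\Ycal$, cut with a separating hyperplane. Otherwise all components of $p(\xi)$ are concave, and Lemma~\ref{lem:oracle} provides a functional $\Lambda$. The explicit convex function
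\[
  H_\xi(x',q')=c^\top x'+\sigma(q')+\Lambda\bigl(p(x',q')\bigr)
\]
then satisfies
\begin{equation}\label{eq:model}
  H_\xi(\xi)+\zeta\ge G_0(\xi)\qquad\text{and}\qquad H_\xi\le G_\varepsilon\ \text{ on }\Ycal.
\end{equation}
Record the value $H_\xi(\xi)+\zeta$ and cut with a subgradient of $H_\xi$ at $\xi$. Stop if this subgradient is zero, or once the volume of the ellipsoid falls below the lower bound for $\vol(\Ycal^\circ)$. This takes $\poly$ steps. After dividing $\delta$ by their number, \eqref{eq:model} holds in all steps with probability at least $1-\delta$.

On this event, there are a recorded center $\xi$ and a point $\xi^\circ\in\Ycal^\circ$ with $H_\xi(\xi)\le H_\xi(\xi^\circ)$. This is clear if a subgradient vanished. Otherwise some point of $\Ycal^\circ$ was cut off, which can only happen through a subgradient cut. By \eqref{eq:model}, the smallest recorded value $\hat V$ satisfies
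\[
  \hat V\le G_\varepsilon(\xi^\circ)+\zeta\le\val\bigl((1+\varepsilon)\env\bigr)+2\zeta.
\]
If it was recorded at $(\hat x,\hat q)$, then $\hat V\ge G_0(\hat x,\hat q)\ge c^\top\hat x+\Eb(u(\hat x,\cdot))$. Replacing $\zeta$ by $\zeta/2$ completes the proof.
\end{proof}

\subsection{Guarantees for the original envelope}

We say that the envelope has \emph{slack} $\gamma\in(0,1)$ if $\Pcal((1-\gamma)\env)\ne\emptyset$. In the rest of this section, such a $\gamma$ is given, the input model of Section~\ref{sec:model} remains in force, and running times are also polynomial in $1/\gamma$.

Let $\P_0\in\Pcal((1-\gamma)\env)$ and $\P\in\Pcal((1+\varepsilon\gamma)\env)$. The mixture $(\P+\varepsilon\P_0)/(1+\varepsilon)$ belongs to $\Pcal(\env)$. Hence
\begin{equation}\label{eq:slack}
  \max_{\P\in\Pcal((1+\varepsilon\gamma)\env)}\E_\P(u)\le(1+\varepsilon)\,\Eb(u)\qquad\text{for }u\ge0.
\end{equation}

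\begin{coroll}\label{cor:inner}
Suppose that the envelope has slack $\gamma$, and let $A=K_1\cup\dots\cup K_m$. In polynomial time, one can compute a number $\hat V$ such that, with probability at least $1-\delta$,
\[
  \Pb(A)\le\hat V\le(1+\varepsilon)\,\Pb(A)+\zeta.
\]
\end{coroll}

\begin{proof}
Apply Theorem~\ref{thm:algo} with $k=0$, $u_j\equiv1$ and tolerance $\varepsilon\gamma$, and use \eqref{eq:slack}.
\end{proof}

For a box or polytope $X$, the corollary applies both to $\max_\P\P(X)$ and to $1-\min_\P\P(X)$. It therefore covers the multivariate form of the adversarial problem in \cite{DLRR} for both signs of the coefficient of the indicator function.

\begin{remark}
Let $\env=2$ on $[0,1]^n$, with redundant moment constraints. Then $\Pb(K)=\min\{1,2\vol(K)\}$ for every convex $K\subseteq[0,1]^n$. Exact evaluation is therefore \#P-hard \cite{DF}, and in the oracle model no deterministic algorithm achieves the guarantee of Corollary~\ref{cor:inner} \cite{BF}.
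\end{remark}

We now combine the algorithm with Section~\ref{sec:safe} to treat the non-convex outer problem.

\begin{coroll}\label{cor:outer}
Suppose that the envelope has slack $\gamma$. Let $v(x,t)=\max_ju_j(x,t)$ with $u_j$ as in \eqref{eq:problem}, and put $\alpha'=\alpha/(1+\varepsilon)$. In time that is polynomial also in $\log(1/\alpha)$, one can compute $\hat x\in C$ and $\hat V$ such that, with probability at least $1-\delta$,
\[
  \VaR_\alpha\bigl(v(\hat x,\cdot)\bigr)\le\CVaR_\alpha\bigl(v(\hat x,\cdot)\bigr)\le\hat V\le\min_{x\in C}\CVaR_{\alpha'}\bigl(v(x,\cdot)\bigr)+\zeta.
\]
If $m=1$, the right-hand side is at most $\inf_{x\in C}\VaR_{\alpha'/e}(v(x,\cdot))+\zeta$.
\end{coroll}

\begin{proof}
Add the variable $\tau$ of \eqref{eq:risk} to the decisions, with $|\tau|\le2^{\poly}$. Apply Theorem~\ref{thm:algo} with cost $\tau$, sets $K_j=\R^n$, functions $(u_j-\tau)/\alpha$ and tolerance $\varepsilon\gamma$. This increases $N$ by $\poly+\log_2(1/\alpha)$. The upper bound on $\hat V$ follows from \eqref{eq:slack}, and the last statement from Corollary~\ref{cor:e}.
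\end{proof}

In particular, let $m=1$, and suppose that some $x\in C$ satisfies $v(x,t)\le-\zeta$ with worst-case probability at least $1-\alpha'/e$. Then, with probability at least $1-\delta$, the algorithm returns a point that is feasible for \eqref{eq:dro}. For $\alpha\le1/10$, Theorem~\ref{thm:margin} at level $\alpha'$ also bounds the right-hand side of the corollary in terms of the safety margin.

Finally, we choose the indicator function itself. Consider the box of least total width around $\mu$:
\begin{equation}\label{eq:box}
  \inf_{w>0}\ \sum_{i=1}^nw_i\qquad\text{s.t.}\qquad\min_{\P\in\Pcal}\P\bigl(|t_i-\mu_i|\le w_i\text{ for all }i\bigr)\ge1-\alpha.
\end{equation}

\begin{coroll}\label{cor:box}
Suppose that the envelope has slack $\gamma$ and that $\alpha\le1/10$. In time that is polynomial also in $\log(1/\alpha)$, one can compute a vector that, with probability at least $1-\delta$, is feasible for \eqref{eq:box} and has value at most $(1+\varepsilon)\kappa(\alpha)$ times the optimum. The factor is below $6$ for $\varepsilon\le1/30$, and $\kappa(\alpha)\to3$ as $\alpha\to0$.
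\end{coroll}

\begin{proof}
Let $V^*$ be the optimal value. Since $T$ is bounded, $V^*\le2^{\poly}$. Since $\env\le2^N$, every feasible $w$ satisfies $w_i\ge2^{-\poly}$ for all $i$. Put
\[
  v(x,t)=\max_i|x_i(t_i-\mu_i)|,\qquad C=\Bigl\{x>0\ \Big|\ \sum_i1/x_i\le1,\ \ x_i\le R\text{ for all }i\Bigr\}
\]
with a sufficiently large $R=2^{\poly}$. The function $v$ is a maximum of $2n$ functions that are affine in each argument, and $v(x,\cdot)$ has the form required in Theorem~\ref{thm:norm}.

A feasible $w$ of value $V\le2V^*$ yields the point $x_i=V/w_i$ of $C$, for which $\VaR_\alpha(v(x,\cdot))\le V$. As $v\ge0$, the minimum in \eqref{eq:risk} is attained at some $\tau\ge0$, so $\CVaR_{\alpha'}\le(1+\varepsilon)\CVaR_\alpha$. Corollary~\ref{cor:outer} and Theorem~\ref{thm:norm} now give
\[
  \VaR_\alpha\bigl(v(\hat x,\cdot)\bigr)\le\hat V\le(1+\varepsilon)\kappa(\alpha)V^*+\zeta.
\]
The vector $\hat w_i=\hat V/\hat x_i$ is feasible for \eqref{eq:box} and has value at most $\hat V$. The lower bound on $V^*$ depends only on $n$ and $N$. We can therefore absorb $\zeta$ by running the algorithm with $\varepsilon/2$ and an exponentially small $\zeta$.
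\end{proof}

\section{Conclusion}\label{sec:conclusion}

Two central properties of moment-based DRO survive, in approximate form, the addition of a log-concave envelope. With bounds on the mean and an upper bound on the second moment matrix, the adversarial problem can still be solved in polynomial time in every dimension, now by a randomized approximation scheme. For arbitrary convex moment constraints and a constraint that is concave in the uncertainty, the CVaR approximation is accurate up to a factor $e$ in the risk level, and its relative loss in the safety margin vanishes at the sharp rate $\ln\ln(1/\alpha)/\ln(1/\alpha)$.

The results are theoretical, and we have neither optimized nor tested the running time. They do not cover lower bounds on second moments, which are not convex moment constraints. Signed sums of box probabilities, as in the purity constraint of \cite{DLRR}, can be evaluated by Corollary~\ref{cor:inner}. Optimizing such sums over freely placed boxes in high dimension remains open.

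\end{document}
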